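# A short proof of concentration for the tempered horseshoe posterior of a high-dimensional precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai (2024) studied the tempered posterior of a sparse $p\times p$ precision matrix under the fully specified horseshoe prior, with $s$ edges and $n$ observations, $s<n<p$. We give a short, self-contained proof of his concentration theorem. A symmetry argument bounds the normalized marginal likelihood from below for every data set, and the theorem then follows from the inequalities of Jensen and Markov. The constants are explicit and the exceptional probability is exponentially small. The statement needs one correction. We obtain the rate $s\log p/n$ for all $s<n<p$, hence the printed rate $s\log(p/s)/n$ whenever $\log p/\log(p/s)$ is bounded. We also show that no procedure attains the printed rate when this ratio diverges.

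## 1 Introduction

The zeros of a Gaussian precision matrix describe which pairs of variables are conditionally independent. When variables outnumber observations, one estimates this matrix by assuming that most of its entries vanish. A Bayesian way to express the assumption is the graphical horseshoe of Li et al. (2019), which gives the off-diagonal entries the prior of Carvalho et al. (2010). Contraction rates for priors of this type were obtained by Sagar et al. (2024). Mai (2024) treated the tempered posterior when $p>n$ and the global scale has a half-Cauchy prior.

Mai's proof has three parts. The first is a general PAC-Bayesian theorem of Alquier and Ridgway (2020). The second is an expansion of the mean and second moment of the Gaussian log-likelihood ratio, which that theorem needs in order to control random fluctuations. The third is a small-ball estimate for the prior, adapted from Chakraborty et al. (2020) and proved by a Chernoff bound and integration over the local scales.

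In this paper we show that there are no fluctuations to control. Perturb the true matrix by $\Delta$. The data enter the log-likelihood ratio only through a term linear in $\Delta$, and near the truth the prior dominates a measure that is even in $\Delta$. The linear term therefore integrates to zero. This removes the first two parts of the proof. For the third, two one-line bounds on the horseshoe density suffice. Our proof of the concentration theorem relies on no cited result.

The ingredients have precedents. Castillo et al. (2015, Lemma 2) cancel the linear term by symmetry in regression with point-mass priors. Martin et al. (2017) combine a sure lower bound on the marginal likelihood with tempering, also in regression. Taking expectations of a fractional likelihood ratio is standard (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). From Chakraborty et al. (2020) we keep the restriction of the global scale to a small interval and the separation of zero from nonzero entries. The two properties of the prior that we use are of the kind isolated by Song and Liang (2023). Our contribution is to make the symmetry argument work for a continuous prior on precision matrices, and to determine when the printed rate is valid.

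Section 2 describes the model and the posterior, and Section 3 states the results. Section 4 explains the correction to the rate, and Section 5 concludes. The proofs are in Appendix A; those of Theorems 1 and 2 are complete in A.1 and A.2.

## 2 Problem and method

**Notation.** For distributions $P,R$ with densities $f,g$ and for $\alpha\in(0,1)$, the Rényi and Kullback–Leibler divergences are
$$
D_\alpha(P,R)=\frac{1}{\alpha-1}\log\int f^\alpha g^{1-\alpha},\qquad \mathcal K(P,R)=\int f\log\frac fg .
$$
We write $A\succeq B$ when $A-B$ is positive semidefinite, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Model

As in Mai (2024), the diagonal of the precision matrix is known and equal to one. Let $\Theta$ be the set of symmetric positive definite $p\times p$ matrices with unit diagonal. For $\Omega\in\Theta$, let $P_\Omega=\mathcal N(0,\Omega^{-1})$, with density $f_\Omega$. The rows $Y_1,\dots,Y_n$ of $Y\in\mathbb R^{n\times p}$ are independent with law $P_{\Omega_0}$, where $\Omega_0\in\Theta$. The likelihood is
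$$
L(\Omega)=(2\pi)^{-np/2}\det(\Omega)^{n/2}\exp\{-\tfrac12\operatorname{tr}(Y\Omega Y^\top)\},\qquad \Omega\in\Theta .
$$
A matrix that is not positive definite defines no Gaussian law, and we give it likelihood zero.

### 2.2 Method

The horseshoe prior $\Pi_{HS}$ draws the entries $\omega_{ij}=\omega_{ji}$, $i<j$, from the hierarchy
$$
\omega_{ij}\mid\lambda_{ij},\tau\sim\mathcal N(0,\lambda_{ij}^2\tau^2),\qquad \lambda_{ij}\sim \mathrm{Ca}_+(0,1),\qquad \tau\sim \mathrm{Ca}_+(0,1).
$$
The scales are independent standard half-Cauchy variables, and the entries are independent given the scales. For $\alpha\in(0,1)$, the tempered posterior is the probability measure on $\Theta$ given by
$$
\Pi_{n,\alpha}(\mathrm d\Omega)=\frac{L(\Omega)^\alpha\,\Pi_{HS}(\mathrm d\Omega)}{\int L^\alpha\,\mathrm d\Pi_{HS}} .
$$
Conditioning the prior on $\Theta$ would give the same posterior.

## 3 Results

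### 3.1 Consistency of tempered posterior

We work under Mai's assumptions.

**Assumption 1.** The eigenvalues of $\Omega_0$ lie in $[\varepsilon_0^{-1},\varepsilon_0]$, where $\varepsilon_0\ge1$.

**Assumption 2.** At most $s$ entries of $\Omega_0$ above the diagonal are nonzero.

**Assumption 3.** $1\le s<n<p$.

Let $\mathcal S(s,\varepsilon_0)$ be the set of matrices in $\Theta$ that satisfy Assumptions 1 and 2. Mai also assumes a bound on the entries of $\Omega_0$. This is automatic, because the entries of a matrix in $\Theta$ lie in $[-1,1]$.

Throughout this section, $\varepsilon_n$ is any number such that
$$
\varepsilon_n\ \ge\ C_0\,\frac{s\log p}{n},\qquad C_0=24+4\log\varepsilon_0 . \tag{1}
$$

**Theorem 1.** *Under Assumptions 1–3, for every $\alpha\in(0,1)$,*
$$
\mathbb E\int e^{\,n(1-\alpha)D_\alpha(P_\Omega,P_{\Omega_0})}\,\Pi_{n,\alpha}(\mathrm d\Omega)\le e^{n\varepsilon_n}. \tag{2}
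$$
*Consequently,*
$$
\mathbb E\int D_\alpha(P_\Omega,P_{\Omega_0})\,\Pi_{n,\alpha}(\mathrm d\Omega)\le\frac{\varepsilon_n}{1-\alpha}.
$$

### 3.2 Concentration rates

The main result is the following.

**Theorem 2.** *Under Assumptions 1–3, for every $\alpha\in(0,1)$,*
$$
\mathbb P\left[\int D_\alpha(P_\Omega,P_{\Omega_0})\,\Pi_{n,\alpha}(\mathrm d\Omega)\le\frac{2(1+\alpha)}{1-\alpha}\,\varepsilon_n\right]\ \ge\ 1-e^{-n\varepsilon_n}\ \ge\ 1-\frac{2}{n\varepsilon_n}. \tag{3}
$$

**Corollary 1.** *Theorems 1 and 2 hold with each of the following choices:*

1. *$\varepsilon_n=3C_0\,s\log(d/s)/n$, where $d=p(p-1)/2$ is the number of free parameters;*
2. *$\varepsilon_n=(C_0/\gamma)\,s\log(p/s)/n$, if $s\le p^{1-\gamma}$ for some $\gamma\in(0,1)$.*

**Remark 1.** Theorem 2 of Mai (2024) asserts the outer inequality in (3) with $\varepsilon_n=Cs\log(p/s)/n$ for all $s<n<p$. Its proof applies a prior mass bound with exponent $s\log(d/s)$ in dimension $d=p(p-1)/2$, but records the exponent as $s\log(p/s)$. Part 1 of the corollary is the theorem with this slip corrected. Part 2 is the theorem as printed, and Section 4 shows that its condition on $s$ cannot be removed.

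### 3.3 Result in the misspecified case

The same argument gives Mai's oracle inequality with the rate (1). The data need not be Gaussian.

**Theorem 3.** *Let the rows of $Y$ be independent with an arbitrary law $P_0$ on $\mathbb R^p$. Under Assumption 3, for every $\alpha\in(0,1)$ and $\varepsilon_0\geq 1$,*
$$
\mathbb E\int D_\alpha(P_\Omega,P_0)\,\Pi_{n,\alpha}(\mathrm d\Omega)\le\frac{\alpha}{1-\alpha}\inf_{\Omega_*\in\mathcal S(s,\varepsilon_0)}\mathcal K(P_0,P_{\Omega_*})+\frac{\varepsilon_n}{1-\alpha}.
$$

## 4 A counterexample to the printed rate

The $s$ edges are chosen among about $p^2/2$ pairs, so locating them costs a factor $\log p$ even when $s$ is comparable to $p$. Rigollet and Tsybakov (2012) prove lower bounds of this kind for sparse covariance matrices. We need a version for the Rényi loss, which plays no part in the proofs of Theorems 1–3. We exclude $\varepsilon_0=1$, since it forces $\Omega_0=I$.

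**Proposition 1.** *Fix $\varepsilon_0>1$ and $\alpha\in(0,1)$. Let $p$ be sufficiently large, depending only on $\varepsilon_0$, and let $\sqrt p\le s<n<p$. For every data-dependent probability measure $Q_Y$ on the positive definite matrices, there is $\Omega_0\in\mathcal S(s,\varepsilon_0)$ under which*
$$
\mathbb P\left[\int D_\alpha(P_\Omega,P_{\Omega_0})\,Q_Y(\mathrm d\Omega)\le\frac{\alpha}{4096}\,\frac{s\log p}{n}\right]\le e^{-s}.
$$

For example, take $Q_Y=\Pi_{n,\alpha}$, $p=2s$ and $n=s+1$, and let $s\to\infty$. The printed theorem says that the integral stays bounded with probability tending to one. By Proposition 1, for suitable $\Omega_0$ it exceeds a fixed multiple of $\log p$ with probability tending to one. So the printed theorem is false without a further condition.

More generally, suppose that $\log p/\log(p/s)\to\infty$. Then $p\to\infty$ and eventually $s\ge\sqrt p$. With $\varepsilon_n=Cs\log(p/s)/n$, the worst-case probability of the event in (3) therefore tends to zero, whatever the constant $C$. On the other hand, $\log p/\log(p/s)\le1/\gamma$ is exactly the condition $s\le p^{1-\gamma}$. Thus Corollary 1 gives the printed rate in every regime in which that rate holds.

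## 5 Conclusion

The concentration theorem, the bound in expectation and the oracle inequality all follow from one deterministic lower bound on the marginal likelihood. The rate valid throughout $s<n<p$ is $s\log p/n$. Our statements concern the Rényi loss; we have not revisited Mai's corollaries for the Frobenius norm.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

By Lemma 1 below, with $\Omega_*=\Omega_0$, every data set satisfies
$$
\Pi_{n,\alpha}(\mathrm d\Omega)\le e^{n\varepsilon_n}\left(\frac{L(\Omega)}{L(\Omega_0)}\right)^{\alpha}\Pi_{HS}(\mathrm d\Omega). \tag{4}
$$
For $\Omega\in\Theta$, independence of the rows and the definition of $D_\alpha$ give
$$
\mathbb E\left(\frac{L(\Omega)}{L(\Omega_0)}\right)^{\alpha}=e^{-n(1-\alpha)D_\alpha(P_\Omega,P_{\Omega_0})}.
$$
Multiply (4) by $e^{n(1-\alpha)D_\alpha(P_\Omega,P_{\Omega_0})}$, integrate over $\Theta$ and take expectations. By Tonelli's theorem the right side becomes $e^{n\varepsilon_n}\Pi_{HS}(\Theta)$, which proves (2). The second claim follows by Jensen's inequality. $\square$

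### A.2 Proof of Theorem 2

Put $T=n(1-\alpha)\int D_\alpha(P_\Omega,P_{\Omega_0})\,\Pi_{n,\alpha}(\mathrm d\Omega)$. Jensen's inequality and (2) give $\mathbb E e^T\le e^{n\varepsilon_n}$. By Markov's inequality, $\mathbb P(T>2n\varepsilon_n)\le e^{-n\varepsilon_n}$, which implies (3). $\square$

**Proof of Corollary 1.** Both choices satisfy (1). For the first, $d/s\ge p/2\ge p^{1/3}$ because $s<p$ and $p\ge3$. For the second, $p/s\ge p^\gamma$. $\square$

It remains to prove the lemma.

**Lemma 1.** *Let Assumption 3 and (1) hold, and let $\Omega_*=(\omega^*_{ij})\in\mathcal S(s,\varepsilon_0)$. For every $Y\in\mathbb R^{n\times p}$ and $\alpha\in(0,1)$,*
$$
\int L(\Omega)^\alpha\,\Pi_{HS}(\mathrm d\Omega)\ge e^{-n\varepsilon_n}L(\Omega_*)^\alpha .
$$

**Proof.** *The prior density.* An entry is $\tau$ times a half-Cauchy variable times an independent $G\sim\mathcal N(0,1)$. Given $\tau$ and $|G|$, it is therefore Cauchy with scale $\tau|G|$. So, given $\tau$, the entries above the diagonal are independent with the even density
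$$
h_\tau(x)=\frac1\pi\,\mathbb E\,\frac{\tau|G|}{x^2+\tau^2G^2}.
$$
It follows that
$$
h_\tau(x)\le\frac{\tau}{2x^2}\quad(x\neq0),\qquad\qquad h_\tau(x)\ge\frac{\tau}{50}\quad(|x|\le2,\ \tau\le1). \tag{5}
$$
The first bound uses $\mathbb E|G|\le1$. The second uses $|G|/(4+G^2)\ge1/5$ on the event $1\le|G|\le4$, whose probability is $0.317\ldots>\pi/10$.

*An even minorant.* Set
$$
r=\frac1{\varepsilon_0p^3},\qquad t=\frac r{p^2},\qquad b=\frac{rt}{50}=\frac{1}{50\,\varepsilon_0^2\,p^8},
$$
and fix $\tau\in[t/2,t]$. For $i<j$ and $|x|\le r$, define
$$
q_{ij}(x)=\begin{cases}h_\tau(x)&\text{if }\omega^*_{ij}=0,\\ \tau/50&\text{otherwise.}\end{cases}
$$
By (5), $q_{ij}(x)\le h_\tau(\omega^*_{ij}+x)$. The integral of $q_{ij}$ over $[-r,r]$ is at least $1-\tau/r\ge1-p^{-2}$ in the first case, and at least $b$ in the second.

Let $\Delta$ range over the cube of symmetric matrices with zero diagonal and entries in $[-r,r]$, and put $q(\Delta)=\prod_{i<j}q_{ij}(\Delta_{ij})$. Then $q(-\Delta)=q(\Delta)$, and $q(\Delta)$ is at most the prior density at $\Omega_*+\Delta$ given $\tau$. Bernoulli's inequality gives $(1-p^{-2})^{p^2/2}\ge1/2$, so $\int q\ge b^s/2$.

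*Cancellation of the data.* On the cube, the operator norm of $\Delta$ is at most $pr=\varepsilon_0^{-1}p^{-2}$. Hence $\Omega_*+\Delta\succeq(1-p^{-2})\Omega_*$, and in particular $\Omega_*+\Delta\in\Theta$. Since $\alpha n\le p$ and $e^{-x}\ge1-x$,
$$
\left(\frac{L(\Omega_*+\Delta)}{L(\Omega_*)}\right)^{\alpha}\ \ge\ (1-p^{-2})^{\alpha np/2}\,e^{-\frac\alpha2\operatorname{tr}(Y\Delta Y^\top)}\ \ge\ \frac12\Big(1-\frac\alpha2\operatorname{tr}(Y\Delta Y^\top)\Big).
$$
The trace is odd in $\Delta$, so its integral against $q$ is zero. Therefore
$$
\int\left(\frac{L(\Omega)}{L(\Omega_*)}\right)^\alpha\Pi_{HS}(\mathrm d\Omega\mid\tau)\ \ge\ \int\left(\frac{L(\Omega_*+\Delta)}{L(\Omega_*)}\right)^{\alpha}q(\Delta)\,\mathrm d\Delta\ \ge\ \frac12\int q\ \ge\ \frac{b^s}4 .
$$
The event $\tau\in[t/2,t]$ has prior probability at least $t/(2\pi)\ge4b$, so integrating over $\tau$ gives the lower bound $b^{s+1}$. Finally, since $\log p>1$ and $\log 50<4$,
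$$
(s+1)\log(1/b)\le2s\,(12+2\log\varepsilon_0)\log p\le n\varepsilon_n. \qquad\square
$$

### A.3 Proof of Theorem 3

Take $\Omega_*\in\mathcal S(s,\varepsilon_0)$ with $\mathcal K(P_0,P_{\Omega_*})<\infty$; if there is none, the claim is trivial. Then $P_0$ has a density $f_0$. Put $L_0=\prod_if_0(Y_i)$, which is almost surely positive. Lemma 1 gives
$$
\big(L(\Omega_*)/L_0\big)^\alpha\,\Pi_{n,\alpha}(\mathrm d\Omega)\le e^{n\varepsilon_n}\big(L(\Omega)/L_0\big)^\alpha\,\Pi_{HS}(\mathrm d\Omega).
$$
Define $T$ as in A.2, with $P_0$ in place of $P_{\Omega_0}$. The computation of A.1 and Jensen's inequality yield
$$
\mathbb E\exp\{T-\alpha\log(L_0/L(\Omega_*))\}\le e^{n\varepsilon_n}.
$$
By Jensen's inequality again, $\mathbb ET\le\alpha n\,\mathcal K(P_0,P_{\Omega_*})+n\varepsilon_n$. $\square$

### A.4 Proof of Proposition 1

A Gaussian integral gives
$$
D_{1/2}(P_\Omega,P_{\Omega'})=\log\det\frac{\Omega+\Omega'}2-\frac12\log\det(\Omega\Omega'). \tag{6}
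$$
We use two published facts. The square root of the right side of (6) is a metric on the positive definite matrices (Sra, 2016; Theorem 3.1 in the arXiv version). Also, $D_\alpha\ge\min\{1,\alpha/(1-\alpha)\}\,D_{1/2}\ge\alpha D_{1/2}$ (van Erven and Harremoës, 2014).

*A family of matchings.* Put $m=\lfloor p/2\rfloor$, $k=\lceil s/2\rceil\le m$ and $a=\sqrt{\log m/(16n)}$. For each injection $u:\{1,\dots,k\}\to\{1,\dots,m\}$, define
$$
\Omega_u=I+a\sum_{i=1}^k\big(e_ie_{m+u(i)}^\top+e_{m+u(i)}e_i^\top\big),
$$
where the $e_i$ are the standard basis vectors. There are $\binom mk k!\ge(m/e)^k$ injections. The eigenvalues of $\Omega_u$ belong to $\{1-a,1,1+a\}$. Since $n>\sqrt p$, for large $p$ we have $a^2\le1/8$ and $\Omega_u\in\mathcal S(s,\varepsilon_0)$.

*Separation.* Suppose that $u$ and $v$ differ in $H$ places. Put $M=(\Omega_u+\Omega_v)/2\preceq2I$ and $B=\frac12M^{-1/2}(\Omega_u-\Omega_v)M^{-1/2}$. By (6),
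$$
D_{1/2}(P_{\Omega_u},P_{\Omega_v})=-\tfrac12\log\det(I-B^2)\ge\tfrac12\|B\|_F^2\ge\tfrac1{32}\|\Omega_u-\Omega_v\|_F^2=\frac{a^2H}8 .
$$
Define the events
$$
A_u=\Big\{Y:\int D_{1/2}(P_\Omega,P_{\Omega_u})\,Q_Y(\mathrm d\Omega)\le a^2k/64\Big\}.
$$
If $Y\in A_u\cap A_v$, the squared triangle inequality, integrated against $Q_Y$, gives $D_{1/2}(P_{\Omega_u},P_{\Omega_v})\le a^2k/16$. Hence $H\le k/2$. Each $Y$ therefore lies in at most $2^km^{k/2}$ of these events. Averaging over the injections, we find $u$ with
$$
P_I^{\otimes n}(A_u)\le(2e/\sqrt m)^k .
$$

*Change of measure.* Since $a^2\le1/8$,
$$
\int\frac{f_{\Omega_u}^2}{f_I}=\frac{\det\Omega_u}{\det(2\Omega_u-I)^{1/2}}=\left(\frac{1-a^2}{\sqrt{1-4a^2}}\right)^k\le e^{4a^2k}.
$$
The Cauchy–Schwarz inequality now gives, for large $p$,
$$
P_{\Omega_u}^{\otimes n}(A_u)^2\le e^{4a^2kn}\,P_I^{\otimes n}(A_u)\le(2e\,m^{-1/4})^k\le e^{-4k}\le e^{-2s}.
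$$
Take $\Omega_0=\Omega_u$. For large $p$ we have $m\ge\sqrt p$, so $a^2k/64\ge s\log p/(4096\,n)$. As $D_\alpha\ge\alpha D_{1/2}$, the event in the proposition is contained in $A_u$. $\square$
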